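# Convergence Rates for Neural Networks Sampled from Pairs of Data Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hidden layer can be built without training: for each neuron, draw two data points and place a tanh transition between them. The known approximation theorems for such networks show that good pairs exist, but give no rate for the pairs that the algorithm actually draws. We determine this rate. With $m$ neurons and $d$-dimensional data, every target of smoothness $s$ is approximated uniformly within $O(m^{-s/d})$, which is optimal. If the transition is placed at a random point between the two data points, the same bound holds on analytic manifolds, with $d$ the intrinsic dimension. The usual midpoint placement can fail to converge there. We then determine the effect of bounding the output coefficients. For uniformly drawn pairs in a ball and coefficients of total size $e^B$, the worst-case error is $\min\{m,\sqrt{mB^d}\}^{-s/d}$ up to a logarithmic factor. Polynomially bounded coefficients therefore halve the exponent. Drawing the second point according to its distance rank restores the full exponent.

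## 1 INTRODUCTION

A random feature model draws its hidden weights once and fits only the linear output layer (Huang et al., 2006; Rahimi and Recht, 2008). Its accuracy depends on how well the weight distribution suits the data. Galaris et al. (2022) proposed to read the weights off the data. Two points $a\neq b$ in $\mathbb R^D$ define the **pair-sampled neuron**

$$
\varphi_{a,b,t}(x)=\tanh\left(\lambda\left(\frac{\langle b-a,x-a\rangle}{\|b-a\|^2}-t\right)\right),\tag{1}
$$

where $\lambda>0$ is fixed and the offset $t$ locates the transition on the segment from $a$ to $b$. The SWIM algorithm of Bolager et al. (2023) uses $t=1/2$ and favors pairs across which the target changes quickly. In their experiments it is much more accurate than data-independent sampling at the same width.

Bolager et al. (2023) prove universal approximation for networks built from pairs, and a Barron-type bound of order $m^{-1/2}$ at width $m$. Both statements concern suitably chosen pairs in a full-dimensional domain. They leave open the convergence rate of the random algorithm, and in particular whether it can beat the Monte Carlo rate $m^{-1/2}$.

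Faster rates are known for other constructions. Mhaskar (1996) obtains the optimal order $m^{-s/D}$ with smooth activations and designed weights. Bach (2017) samples features from a distribution optimized for a kernel operator. Liu et al. (2025) prove optimal Sobolev rates for ReLU$^k$ features with well-spread parameters. Fabiani (2025) and Ming and Yu (2025) study exponential convergence of random features in one dimension. Rates governed by the intrinsic dimension are known for deep networks in which all weights are fitted (Chen et al., 2019; Nakada and Imaizumi, 2020).

Pair sampling raises two difficulties that these results do not address. First, on a $d$-dimensional manifold the differences $b-a$ form a set of dimension at most $2d$. When $D$ is large, almost no direction of the ambient space is available. Second, the slope of a neuron is $\lambda/\|b-a\|$. Steep neurons require close pairs, and close pairs are rare.

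Our first contribution is the optimal rate for the random algorithm. It holds for tanh SWIM on full-dimensional data and, after randomizing the offset, on analytic sets of any codimension. The main step shows that directions between points of a set control every signed measure on that set. Our second contribution is a nearly matching pair of upper and lower bounds in terms of both the width and the size of the output coefficients. These bounds measure the cost of having few close pairs. Our third contribution is a sampling rule that removes this cost up to logarithmic factors. To our knowledge, these are the first rates beyond Monte Carlo for randomly drawn pairs.

## 2 PAIR-SAMPLED NETWORKS

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X$ has law $\mu$ and takes values in a compact set $K\subset\mathbb R^D$. A **pair weight** is a nonnegative measurable function $q$ of two labelled points that vanishes when their inputs coincide.

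> **Algorithm 1: Sampling a hidden layer**
>
> **Input:** data, a pair weight $q$, and a width $m\le n$.
>
> 1. Independently draw $m$ ordered pairs $(i,i')$ of distinct indices, with probabilities proportional to $q((X_i,Y_i),(X_{i'},Y_{i'}))$.
> 2. For each pair, set $t=1/2$ (*midpoint offset*) or draw $t$ uniformly from $[0,1]$ (*random offset*).
> 3. Return the neurons $\varphi_{X_i,X_{i'},t}$, denoted by $\varphi_1,\dots,\varphi_m$.

If all weights vanish, the algorithm returns zero functions. The **uniform rule** of Galaris et al. (2022) takes $q=1$ for distinct inputs. The **label-weighted rule** of SWIM takes $q=|y-y'|/\|x-x'\|$.

For $B\in(0,\infty]$, define

$$
\mathcal N_B=\Big\{c_0+\sum_{j=1}^m c_j\varphi_j:\ \sum_{j=0}^m|c_j|\le e^B\Big\},
\qquad
\operatorname{err}_B(f)=\inf_{h\in\mathcal N_B}\ \sup_{x\in K}|f(x)-h(x)|.
$$

Unregularized least squares searches over $\mathcal N_\infty$. A finite $B$ limits the cancellation between neurons, and so the numerical precision needed to evaluate the network. Polynomially bounded coefficients correspond to $B=O(\log m)$.

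## 3 THEORETICAL ANALYSIS

We first treat large output coefficients under weak assumptions on the sampling law. We then determine the dependence on $B$ for data in a ball.

### 3.1 Conditions on the Data

A pair weight is **admissible** if it is bounded and has positive expectation on two independent labelled points. We rescale it so that $q\le1$. The label-weighted rule is admissible when $Y$ is a Lipschitz function of $X$ that is not almost surely constant. For bounded noisy labels, it is bounded once its denominator is clipped from below.

We consider two settings.

- **(F) Full dimension.** The point $X$ has a density on $\mathbb R^D$, we set $d=D$, and the algorithm uses the midpoint offset.
- **(I) Intrinsic dimension.** We have $X=G(Z)$ and $K=G([0,1]^d)$. Here $Z$ has a density on $[0,1]^d$, and $G$ is real analytic near this cube. The algorithm uses the random offset.

The densities need not be bounded above or below. The map $G$ may have singularities and self-intersections. For example, it may be any generator network with analytic activations. Setting (I) also covers every density on a compact connected analytic submanifold, since the exponential map sends a cube analytically onto such a manifold.

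Fix a cube $\mathcal C\subset\mathbb R^D$ containing $K$. Let $E_J(f)$ be the error of best uniform approximation to $f$ on $\mathcal C$ by polynomials of degree at most $J$. We write $\|f\|_{C^s}$ for the Hölder norm of order $s>0$ on $\mathbb R^D$, which dominates $\sup|f|$.

Positive constants $c,C,\alpha$ may change from line to line. They may depend on the dimensions, the data law, $K$, $\mathcal C$, $G$, $q$, $\lambda$ and, where it appears, $s$. They never depend on $m$, $n$ or $B$. We assume throughout that $m$ exceeds a constant of this kind.

### 3.2 Main Results

**Theorem 1 (Optimal approximation rate).** *Assume (F) or (I), and let $q$ be admissible. With probability at least $1-Ce^{-cm}$, every continuous $f:\mathcal C\to[-1,1]$ and every $B\ge m^{1/d}$ satisfy*

$$
\operatorname{err}_B(f)\le E_{\lfloor cm^{1/d}\rfloor}(f)+Ce^{-cm^{1/d}}.\tag{2}
$$

*On this event, $\operatorname{err}_B(f)\le C_s\,m^{-s/d}$ for all $s>0$ and all $f$ with $\|f\|_{C^s}\le1$. If $f$ is analytic near $\mathcal C$, the error decays exponentially in $m^{1/d}$.*

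The last two claims follow from (2) by the classical theorems of Jackson and Bernstein. The rate beats Monte Carlo whenever $s>d/2$, and the sampler needs to know neither $s$ nor $d$.

**Corollary 2 (Regression).** *In the setting of Theorem 1, let $\mathsf E[Y\mid X]=f(X)$ with $\|f\|_{C^s}\le1$, and let $\operatorname{Var}(Y\mid X)\le1$. Sample $m=\lceil(n/\log n)^{d/(2s+d)}\rceil$ neurons. Fit the output layer by least squares on $n$ further observations, and clip predictions to $[-1,1]$. The resulting estimator satisfies*

$$
\mathsf E\|\hat f-f\|_{L^2(\mu)}^2\le C\left(\frac{\log n}{n}\right)^{2s/(2s+d)}.
$$

*Proof.* Condition on the neurons. Theorem 11.3 of Györfi et al. (2002) bounds the risk of clipped least squares over a linear space $V$ by

$$C\,\frac{\dim(V)(1+\log n)}{n}+8\inf_{h\in V}\|h-f\|^2_{L^2(\mu)}.$$

Take $V=\mathcal N_\infty$. The infimum is at most $Cm^{-2s/d}$ on the event of Theorem 1, and at most $1$ otherwise. ∎

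This is the minimax rate in dimension $d$, up to the logarithm (Stone, 1982).

Theorem 1 permits very large coefficients. The next result shows that they are needed, and what can be achieved with smaller ones.

**Theorem 3 (Width versus coefficient size).** *Let $K$ be the unit ball of $\mathbb R^d$, and let the density of $\mu$ lie between two positive constants on $K$. Fix $s>0$. There is a constant $C_1$ such that the following holds for every $B\ge C_1\log m$. Put*

$$
N=\min\{m,\sqrt{mB^d}\},\qquad L=\log\min\{B,m\}.
$$

*(a) Use the midpoint offset and an admissible $q$ that is bounded below by a positive constant on distinct inputs. With probability at least $1-C/m$,*

$$\sup_{\|f\|_{C^s}\le1}\operatorname{err}_B(f)\le C\,(N/L)^{-s/d}.$$

*(b) Use either offset. Use the uniform rule or, if $s\ge1$, the label-weighted rule with $Y=f(X)$. There is an $f$ with $\|f\|_{C^s}\le1$ such that, with probability at least $1/2$,*

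$$\inf_{h\in\mathcal N_B}\|f-h\|_{L^2(\mu)}\ge cN^{-s/d}.$$

With polynomially bounded coefficients, the uniform rule thus has worst-case error $m^{-s/(2d)}$ up to logarithms. Label weighting does not improve this exponent. For comparison, the proof of (b) shows that tanh features with slopes bounded by a constant have worst-case error at least $cB^{-s}$ at width $m$. For $B=O(\log m)$, this decays only logarithmically.

The lost exponent can be recovered by drawing more close pairs. Define the **rank** of $b$ as seen from $a$ by

$$R_a(b)=\mu\{x:\|x-a\|\le\|b-a\|\}.$$

Sampling inversely to rank is familiar from small-world networks (Liben-Nowell et al., 2005). We analyze it for pairs drawn from the population.

**Theorem 4 (Rank-based sampling).** *Let $K$, $\mu$ and $s$ be as in Theorem 3. Draw $m$ independent pairs from the law proportional to*

$$\frac{\mu(da)\,\mu(db)}{\max\{R_a(b),1/m\}},$$

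*and use the midpoint offset. If $B\ge C_1\log m$, then with probability at least $1-C/m$,*

$$\sup_{\|f\|_{C^s}\le1}\operatorname{err}_B(f)\le C\left(\frac{\log m\,\log\log m}{m}\right)^{s/d}.$$

Table 1 collects the rates.

**Table 1: Approximation rates. Logarithmic factors are omitted in the last two rows.**

| Result | Hidden weights | Target | Output coefficients | Error |
|---|---|---|---|---|
| Mhaskar (1996) | designed | smoothness $s$ | unrestricted | $m^{-s/D}$ |
| Bolager et al. (2023) | chosen pairs | Barron class | unrestricted | $m^{-1/2}$ |
| Theorem 1 | random pairs | smoothness $s$ | $\exp(m^{1/d})$ | $m^{-s/d}$ |
| Theorem 3 | uniform pairs | smoothness $s$ | polynomial | $m^{-s/(2d)}$, tight |
| Theorem 4 | rank-based pairs | smoothness $s$ | polynomial | $m^{-s/d}$ |

**Remark 5 (Deep networks).** Setting (I) arises inside deep networks even when the input has full dimension. Any fixed stack $\Psi$ of tanh layers is analytic. Conditionally on $\Psi$, Theorem 1 therefore applies to the next layer, sampled with random offsets, with $\Psi\circ G$ in place of $G$. Targets $F\circ\Psi$ with $F\in C^s$ are approximated at rate $m^{-s/d}$. The earlier layers affect only the constants.

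#### 3.2.1 Proof of Theorem 1

We work with the dual of the approximation problem. For a signed measure $g$ on $K$, write $g(f)=\int f\,dg$, and let $\|g\|$ be its total variation norm. Call $g$ **$k$-blind** if

$$\|g\|\le1\qquad\text{and}\qquad\max_j|g(\varphi_j)|\le e^{-k}.$$

By the Hahn–Banach theorem,

$$
\inf_{\|c\|_1\le e^k}\ \sup_K\Big|f-\sum_j c_j\varphi_j\Big|
=\sup_{\|g\|\le1}\Big(g(f)-e^k\max_j|g(\varphi_j)|\Big).
$$

If $|f|\le1$ and $g$ is not $k$-blind, the expression in parentheses is negative. Consequently,

$$
\operatorname{err}_B(f)\le\sup\{g(f):g\text{ is }k\text{-blind}\}\qquad\text{whenever }|f|\le1\text{ and }k\le B.\tag{3}
$$

We use five lemmas. A **trial** consists of two independent labelled points, an offset, and a coin that accepts the pair with probability $q$. An accepted trial produces the neuron (1).

**Lemma 6 (Independent trials).** *Algorithm 1 can be coupled with $\lceil m/32\rceil$ independent trials so that, with probability at least $1-Ce^{-cm}$, its output contains every neuron they produce.*

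The next lemma passes from the sampled neurons to a set of parameters of positive measure. It uses VC theory in the manner of the small-ball method (Mendelson, 2015).

**Lemma 7 (Sampling a family of low rank).** *Let $\Phi_\theta$ be a family of neurons indexed by a set $E\subset\mathbb R^p$ of finite positive measure. Suppose that bounded measurable real functions $P_i,h_i$ satisfy*

$$\Big|\Phi_\theta(x)-\sum_{i=1}^{M}P_i(\theta)h_i(x)\Big|\le e^{-k}\qquad(\theta\in E,\ x\in K).\tag{4}$$

*Suppose that each of $m'$ independent trials produces $\Phi_\theta$ with a parameter whose sub-probability law dominates $\pi_0\operatorname{Unif}(E)$. If $\pi_0m'\ge CM$, then with probability at least $1-Ce^{-c\pi_0m'}$, every $k$-blind $g$ satisfies $|g(\Phi_\theta)|\le3e^{-k}$ on at least half of $E$. The constants are absolute.*

Analyticity then extends the bound to other parameters. The following principle is classical; see Vessella (1999).

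**Lemma 8 (Propagation of smallness).** *Let $O\subset\mathbb C^p$ be open and connected. Let $Q\subset O\cap\mathbb R^p$ be a closed cube, let $F\subset O$ be compact, and let $\kappa>0$. There are $C,\alpha>0$ with the following property. If $u$ is holomorphic with $|u|\le A$ on $O$, and $|u|\le A\eta$ on a fraction $\kappa$ of $Q$, then $|u|\le CA\eta^\alpha$ on $F$.*

**Lemma 9 (From offsets to exponentials).** *Fix $R>0$ and an interval $I\subset[-R,R]$ of positive length. There are $C,\alpha>0$ such that, if $\nu$ is a signed measure on $[-R,R]$ with $\|\nu\|\le1$ and*

$$\Big|\int\tanh(y+\beta)\,d\nu(y)\Big|\le\eta\qquad(\beta\in I),$$

*then $|\int e^{\tau y}d\nu(y)|\le C\eta^\alpha e^{(R+1)\tau}$ for every $\tau\ge0$.*

The last lemma handles the missing directions. It needs no regularity of $K$.

**Lemma 10 (Directions between data points suffice).** *Let $\|g\|\le1$, $a\in K$ and $\tau>0$. Suppose that*

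$$\Big|\int e^{\tau\langle b-a,x-a\rangle}dg(x)\Big|\le\eta\qquad\text{for every }b\in K.$$

*Then $|g((x-a)^\gamma)|\le\sqrt\eta$ for every multi-index $\gamma\in\mathbb N_0^D$ with $|\gamma|\le\tau$.*

We now derive the theorem in four steps.

*Step 1: choosing a family.* Write the neuron (1) as $\tanh(\langle w,x\rangle+\beta)$, where

$$w=\lambda\frac{b-a}{\|b-a\|^2},\qquad\beta=-\langle w,a\rangle-\lambda t.$$

In setting (I), use the parameter $\theta=(z,z',\beta)$, where $a=G(z)$ and $b=G(z')$. It has a density on the set where $G(z)\ne G(z')$, because $Z$, $Z'$ and $t$ are independent and have densities.

In setting (F), use $\theta=(w,\beta)$. The difference $b-a$ and the midpoint $(a+b)/2$ have a joint density. The vector $w$ is a diffeomorphic image of the difference, and $\beta=-\langle w,(a+b)/2\rangle$. So $\theta$ again has a density.

In both settings, the law of $\theta$ restricted to acceptance is absolutely continuous and has positive mass. We can therefore fix a closed cube $Q$ and a subset $E\subset Q$ of positive measure on which its density is bounded below. In setting (I), we choose $Q$ so that $z,z'\in(0,1)^d$ and $G(z)\ne G(z')$ throughout.

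In setting (I), the function $(\theta,\zeta)\mapsto\Phi_\theta(G(\zeta))$ has a bounded holomorphic extension to a complex neighborhood of $Q\times[0,1]^d$. Truncating its Chebyshev expansion in $\zeta$ at degree $O(k)$ gives (4) with $M\le Ck^d$, for $k\ge1$. To regard the terms as functions on $K$, compose them with a Borel right inverse of $G$. In setting (F), expand in $x\in\mathcal C$ instead.

*Step 2: all neurons in the family.* Take $k=cm^{1/d}$ with $c\le1$ sufficiently small. Lemmas 6, 7 and 8 show that, with probability at least $1-Ce^{-cm}$, every $k$-blind $g$ satisfies

$$|g(\Phi_\theta)|\le Ce^{-\alpha k}\qquad(\theta\in Q).$$

The rest of the argument is deterministic. Fix such a $g$. Since $Q$ is a product set, $\beta$ ranges over a fixed interval for every weight $w$ arising from $Q$. Lemma 9, applied to the image of $g$ under $x\mapsto\langle w,x\rangle$, gives

$$\Big|\int e^{\tau\langle w,x\rangle}dg(x)\Big|\le Ce^{C\tau-\alpha k}\qquad(\tau\ge0)\tag{5}$$

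for all these $w$.

*Step 3: all directions from one data point.* In setting (I), fix $z$ in the first factor of $Q$, put $a=G(z)$, and consider

$$u(z')=\int e^{\tau\langle G(z')-a,\,x-a\rangle}dg(x).$$

With the inner product extended bilinearly, $u$ is holomorphic and bounded by $e^{C\tau}$ on a fixed connected complex neighborhood of $[0,1]^d$. For $z'$ in the second factor of $Q$, the vector $G(z')-a$ is a bounded positive multiple of $w$. Hence (5) gives $|u(z')|\le Ce^{C\tau-\alpha k}$ there. Lemma 8 extends this bound, with new constants, to $[0,1]^d$.

In setting (F), fix any $a\in K$ and apply Lemma 8 to $u(w)=\int e^{\tau\langle w,x-a\rangle}dg(x)$. Use a fixed polydisc that contains both $K-a$ and the weights arising from $Q$.

In either setting we obtain constants $C_2,\alpha>0$ such that

$$\Big|\int e^{\tau\langle b-a,x-a\rangle}dg(x)\Big|\le Ce^{C_2\tau-\alpha k}\qquad(b\in K,\ \tau\ge0).$$

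*Step 4: all polynomials of low degree.* Choose $\tau=\alpha k/(2C_2)$. Lemma 10 gives $|g((x-a)^\gamma)|\le Ce^{-\alpha k/4}$ for $|\gamma|\le\tau$.

Let $P$ have degree at most $J$ and satisfy $|P|\le2$ on $\mathcal C$. Bernstein's growth inequality bounds $P$ by $2C^J$ on the complex polydisc of radius $2$ around $a$. By Cauchy's estimates, the absolute values of its coefficients in powers of $x-a$ sum to at most $C^{J+1}$. For $J=\lfloor c'k\rfloor$ with $c'$ sufficiently small, it follows that $|g(P)|\le Ce^{-\alpha k/8}$.

The best polynomial approximation to $f$ is bounded by $2$ on $\mathcal C$. Thus $g(f)\le E_J(f)+Ce^{-\alpha k/8}$, and (3) proves the theorem. ∎

It remains to prove the lemmas.

*Proof of Lemma 6.* Implement Algorithm 1 by rejection sampling. Propose uniform ordered pairs of distinct indices, accept each with probability $q$, and stop after $m$ acceptances. Every accepted pair among the first $m$ proposals is then used.

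Call a proposal fresh if neither of its indices has appeared before. During the first $\lfloor m/8\rfloor$ proposals, at most $n/4$ indices have appeared. Each of these proposals is therefore fresh with conditional probability at least $1/2$. By a Chernoff bound, at least $\lceil m/32\rceil$ of them are fresh, except with probability $Ce^{-cm}$.

The proposed indices are independent of the data, and fresh proposals use disjoint data points. Conditionally on the indices, the fresh proposals are therefore independent trials. ∎

*Proof of Lemma 7.* We may realize each trial so that, with probability $\pi_0$, it draws its parameter uniformly from $E$. Except with probability $e^{-\pi_0m'/8}$, at least $\pi_0m'/2$ trials do so.

The sets $\{P>2e^{-k}\}$, for $P\in\operatorname{span}(P_1,\dots,P_M)$, form a class of VC dimension at most $M+1$. By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), $r\ge CM$ uniform samples hit every such set of probability at least $1/4$, except with probability $Ce^{-cr}$.

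For a $k$-blind $g$, put $P_g=\sum_i g(h_i)P_i$. By (4), $|P_g|\le2e^{-k}$ at every sampled parameter. So the sets $\{P_g>2e^{-k}\}$ and $\{-P_g>2e^{-k}\}$ each have probability less than $1/4$. Outside them, (4) gives $|g(\Phi_\theta)|\le3e^{-k}$. ∎

*Proof of Lemma 8.* We may assume $A=1$ and $0<\eta<1$. Choose $\rho>0$ such that all closed polydiscs of radius $\rho$ centered in $Q$ lie in $O$. Divide $Q$ into congruent cubes of half-side $r\le\rho/2$. In one of them, with center $z_0$, we have $|u|\le\eta$ on a fraction at least $\kappa$.

Let $\Delta$ be the polydisc of radius $r$ around $z_0$. The Taylor polynomial $P_j$ of total degree $j$ satisfies $|u-P_j|\le(r/\rho)^j$ on $\Delta$.

The Remez inequality of Brudnyi and Ganzburg (1973) bounds a polynomial of degree $j$ on a cube by $(4p/\kappa)^j$ times its supremum on any subset of relative measure $\kappa$. Passing from the cube to $\Delta$ costs at most a factor $3^{pj}$. With $A_0=3^p\cdot4p/\kappa$, we get

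$$\sup_\Delta|u|\le A_0^j\big(\eta+(r/\rho)^j\big)+(r/\rho)^j.$$

The constant $A_0$ does not depend on $r$, so we may fix $r\le\rho/(2A_0)$. The bound becomes $A_0^j\eta+2^{1-j}$. For $j=\lfloor\log(1/\eta)/\log(2A_0)\rfloor$, this is at most $C\eta^\alpha$.

Hadamard's three-circles theorem, applied along finitely many chains of overlapping polydiscs in $O$, transfers the bound to $F$ with a smaller exponent. There are only finitely many possible centers $z_0$, so the constants are uniform. ∎

*Proof of Lemma 9.* The function $H(\beta)=\int\tanh(y+\beta)\,d\nu(y)$ is holomorphic and bounded by a constant on the connected set

$$\{|\Re\beta|<R+2,\ -1<\Im\beta<3\}\setminus\{|\Re\beta|\le R+\tfrac12,\ |\Im\beta-\tfrac\pi2|\le\tfrac14\}.$$

This set contains $I$. It also contains the positively oriented boundary $\Gamma$ of the rectangle $\{|\Re\beta|\le R+1,\ |\Im\beta-\pi/2|\le1/2\}$. Lemma 8 gives $|H|\le C\eta^\alpha$ on $\Gamma$.

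For $|y|\le R$, the only pole of $\beta\mapsto\tanh(y+\beta)$ inside $\Gamma$ is $i\pi/2-y$, and its residue is $1$. Hence

$$\int e^{\tau y}d\nu(y)=\frac1{2\pi i}\oint_\Gamma e^{\tau(i\pi/2-\beta)}H(\beta)\,d\beta.$$

The exponential on the right has modulus at most $e^{(R+1)\tau}$. ∎

*Proof of Lemma 10.* The hypothesis holds at every point of $K$, and $g$ is a measure on $K$. We may therefore integrate it over $b$ against $g$ itself. The standard feature expansion of the exponential kernel (Steinwart, 2001) gives

$$\eta\ \ge\ \iint e^{\tau\langle b-a,x-a\rangle}dg(x)\,dg(b)=\sum_\gamma\frac{\tau^{|\gamma|}}{\gamma!}\,g\big((x-a)^\gamma\big)^2.$$

All terms are nonnegative, and $\gamma!\le|\gamma|!\le\tau^{|\gamma|}$ when $|\gamma|\le\tau$. ∎

#### 3.2.2 Proof of Theorems 3(a) and 4

The preceding proof used only neurons of bounded slope. We now use neurons of slope about $\sigma$. Write $\hat g(\xi)=\int e^{i\langle\xi,x\rangle}dg(x)$.

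**Lemma 11 (Frequencies resolved by close pairs).** *Let $K$ be the unit ball, let $k\ge2$, and let $\sigma$ exceed a sufficiently large constant. Consider $m'$ independent trials with midpoint offset. Suppose that the sub-probability density of an accepted pair is at least $\rho$ on*

$$\{(a,b)\in K^2:\|a-b\|\le2\lambda/\sigma\}.$$

*Put $S=m'\rho\,\sigma^{-2d}$, and assume $S\ge Ck^d\log k$. With probability at least $1-C\sigma^de^{-cS}$, every $k$-blind $g$ satisfies*

$$|\hat g(\xi)|\le C\sigma e^{-ck}\qquad\text{for }\|\xi\|\le\Lambda:=ck\sigma.$$

*The constants depend only on $d$ and $\lambda$.*

To apply the lemma, let $\|f\|_{C^s}\le1$, and multiply $f$ by a fixed smooth cutoff that equals $1$ on $K$. Convolve the result at scale $1/\Lambda$ with a Schwartz kernel whose Fourier transform equals $1$ near the origin and is supported in the unit ball. This produces a function $f_\Lambda$ with $\sup_K|f-f_\Lambda|\le C\Lambda^{-s}$. Its Fourier transform is supported in $\{\|\xi\|\le\Lambda\}$ and has $L^1$ norm at most $C\Lambda^d$. By (3), for $k\le B$,

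$$\operatorname{err}_B(f)\le C\Lambda^{-s}+C\Lambda^d\sigma e^{-ck}.\tag{6}$$

Both applications below have $\sigma^d,\Lambda^d\le Cm$ and $k\ge C_1\log m$. For large $C_1$, the first term of (6) dominates and the failure probability is at most $C/m$.

For Theorem 3(a), Lemma 6 supplies $m'\ge m/32$ trials with $\rho\ge c$. Choose

$$k=\min\{B,\ c_3(m/\log m)^{1/d}\},\qquad\sigma^{2d}=\frac{m}{C_3k^d\log k}.$$

A large $C_3$ ensures the condition on $S$. A small $c_3$ then makes $\sigma$ large enough. If $k=B$, then $\Lambda^d\ge c\sqrt{mB^d/\log B}$. Otherwise $\Lambda^d\ge cm/\log m$ and $L\ge c\log m$. In both cases $\Lambda^d\ge cN/L$, which proves (a).

For Theorem 4, note that $R_a(b)$ is uniform on $[0,1]$ when $a$ is fixed and $b\sim\mu$. This is the continuous form of the rank count with which Haghiri et al. (2017) bound the probability of an unbalanced pivot split. The normalizing constant of the pair law is therefore

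$$\int_0^1\frac{dr}{\max\{r,1/m\}}=1+\log m.$$

If $\|a-b\|\le2\lambda/\sigma$, then $R_a(b)\le C\sigma^{-d}$. For $\sigma^d\le m$, we may thus take $m'=m$ and $\rho=c\sigma^d/\log m$, treating every pair as accepted. Choose

$$k=C_1\log m,\qquad\sigma^d=\frac{m}{C_3k^d\log k\,\log m}.$$

Then $\Lambda^d\ge cm/(\log m\log\log m)$, and (6) proves Theorem 4. ∎

*Proof of Lemma 11.* We cover the relevant neurons by $O(\sigma^d)$ families, and show that each family is sampled often enough for Lemma 7.

*The families.* Put $A=2(1+\lambda)$ and $r_0=1-A/\sigma$, and assume $\sigma\ge2A$. Fix a unit vector $v$ and a position $r\in[-r_0,r_0]$. Let $h=1-|r|$, so that $\sigma h\ge A$. Use the coordinates

$$y=\sigma(\langle v,x\rangle-r),\qquad y'=x^\perp/\sqrt h,$$

where $x^\perp\in\mathbb R^{d-1}$ is the component of $x$ orthogonal to $v$. On $K$ we have $\|x^\perp\|^2\le2(h+|y|/\sigma)$, and hence $\|y'\|^2\le2(1+|y|)$.

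Let $\delta=1/(48\sqrt d)$. For $\theta=(\theta_0,\theta_1,\theta')\in Q=[-\delta,\delta]^{d+1}$, define

$$\ell_\theta(x)=y+\theta_0+\theta_1y+\langle\theta',y'\rangle,\qquad\Phi_\theta=\tanh\ell_\theta.$$

Even for complex $\theta$ with coordinates of modulus below $2\delta$,

$$|\ell_\theta(x)-y|\le(1+|y|)/8\qquad(x\in K).\tag{7}$$

A complex number within $(1+|y|)/4$ of a real number $y$ has imaginary part of modulus at most $1$, or real part of modulus at least $2$. The function $\tanh$ is holomorphic and bounded on the set of all such numbers. In particular, $\theta\mapsto g(\Phi_\theta)$ is holomorphic and uniformly bounded on a fixed polydisc around $Q$.

*Rank of a family.* Let $\theta\in Q$. Where $|y|\ge2k$, (7) shows that $\Phi_\theta$ is within $e^{-k}$ of $\operatorname{sign}(y)$. Divide the rest of $K$ into the $O(\log k)$ shells $2^j\le1+|y|<2^{j+1}$. In the coordinates $(y,y')$, each shell splits into $O(1)$ pieces of diameter at most $2^j/32$.

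Choose a point $x_0$ in each nonempty piece. On that piece, $|\ell_\theta(x)-\ell_\theta(x_0)|\le2^j/16$. By (7), $\tanh$ is holomorphic and bounded on the disc of radius $2^j/8$ around $\ell_\theta(x_0)$. Its Taylor polynomial of degree $O(k)$ thus gives a polynomial in $x$ with error at most $e^{-k}$ on the piece. Therefore (4) holds with $M\le Ck^d\log k$.

*Probability of a family.* The change of variables from $(a,b)$ to the difference and the midpoint has Jacobian $1$. The map $w\mapsto b-a=\lambda w/\|w\|^2$ has Jacobian $(\lambda/\|w\|^2)^d$ in absolute value. For given $(w,\beta)$, the midpoints for which both $a$ and $b$ lie in $K$ form a $(d-1)$-dimensional ball of squared radius

$$1-\left(\frac{|\beta|+\lambda/2}{\|w\|}\right)^2.\tag{8}$$

In our family,

$$w=\big(\sigma(1+\theta_1),\ \theta'/\sqrt h\big),\qquad\beta=\theta_0-\sigma r(1+\theta_1).$$

Thus $\sigma/2\le\|w\|\le2\sigma$, so the corresponding pairs lie in the region where the density is at least $\rho$. Moreover,

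$$\frac{|\beta|+\lambda/2}{\|w\|}\le|r|+\frac{1+\lambda}{\sigma}\le1-\frac h2,$$

so (8) is at least $h/2$. Integrating over the midpoints, with the coarea factor $1/\|w\|$, shows that $(w,\beta)$ has density at least $c\rho\,\sigma^{-2d-1}h^{(d-1)/2}$.

The map $\theta\mapsto(w,\beta)$ has Jacobian $\sigma h^{-(d-1)/2}$ in absolute value. Hence $\theta$ has density at least $c\rho\,\sigma^{-2d}$ on $Q$, uniformly in $v$ and $r$. Lemmas 7 and 8 now show that, except with probability $Ce^{-cS}$, every $k$-blind $g$ satisfies $|g(\Phi_\theta)|\le Ce^{-\alpha k}$ on all of $Q$.

*All directions and positions.* Let $v$ and $r$ range over nets of mesh $\delta/(2\sigma)$ in the unit sphere and in $[-r_0,r_0]$. This gives $O(\sigma^d)$ families. For any $(\tilde v,\tilde r)$, the function $\sigma(\langle\tilde v,x\rangle-\tilde r)$ equals $\ell_\theta$ in the family of the nearest net point, with

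$$\theta_0=\sigma(\langle\tilde v,v\rangle r-\tilde r),\qquad\theta_1=\langle\tilde v,v\rangle-1,\qquad\theta'=\sigma\sqrt h\,\tilde v^\perp.$$

This parameter lies in $Q$. After a union bound,

$$H_v(r):=\int\tanh\big(\sigma(\langle v,x\rangle-r)\big)\,dg(x)$$

satisfies $|H_v(r)|\le Ce^{-\alpha k}$ for all $k$-blind $g$, all unit vectors $v$, and all $|r|\le r_0$.

To treat $r>r_0$, put $\zeta=e^{-2\sigma(r-r_0)}$ and $y=\sigma(\langle v,x\rangle-r_0)\le A$. Then

$$H_v(r)=\int\Big(1-\frac{2}{1+\zeta e^{2y}}\Big)dg(x).$$

As a function of $\zeta$, this is holomorphic and bounded by $5$ on $\{\Re\zeta>-e^{-2A}/2\}$. It is at most $Ce^{-\alpha k}$ in modulus on $[1,e^2]$. Lemma 8 extends the bound, with new constants, to $[0,1]$. Since $H_v(-r)=-H_{-v}(r)$, we conclude that $|H_v|\le Ce^{-\alpha k}$ on all of $\mathbb R$. We may assume $\alpha\le1$.

*Deconvolution.* We have $|H_v''|\le\sigma^2$, so Landau's inequality gives $|H_v'|\le C\sigma e^{-\alpha k/2}$. For $|r|\ge1$, we also have $|H_v'(r)|\le4\sigma e^{-2\sigma(|r|-1)}$. Splitting the integral at $|r|=1+k/\sigma$ yields $\int|H_v'|\le C\sigma ke^{-\alpha k/2}$.

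The Fourier transform of $\operatorname{sech}^2$ gives

$$\int H_v'(r)e^{i\omega r}dr=-\hat g(\omega v)\,\frac{\pi\omega/\sigma}{\sinh(\pi\omega/(2\sigma))}.$$

The fraction, extended continuously at zero, is at least $2e^{-\pi|\omega|/(2\sigma)}$. Hence $|\hat g(\omega v)|\le C\sigma ke^{-\alpha k/4}$ for $|\omega|\le\alpha k\sigma/(2\pi)$. Absorbing the factor $k$ into the exponential proves the lemma. ∎

#### 3.2.3 Proof of Theorem 3(b)

We show that $\mathcal N_B$ lies very close to a linear space of dimension $O(N)$ that does not depend on the target.

*The targets.* For an integer $M$ to be fixed below, take $M$ translates $h_1,\dots,h_M$ of a smooth bump with disjoint supports in $K$. Give them width of order $M^{-1/d}$ and height $cM^{-s/d}$. For $\omega\in\{-1,1\}^M$, define on $K$

$$f_\omega(x)=c_0x_1+h_\omega(x),\qquad h_\omega=\sum_i\omega_ih_i,$$

and extend the linear term with a fixed cutoff. We can choose $c_0\le1/2$ and $c$, independently of $M$, so that $\|f_\omega\|_{C^s}\le1$. If $s\ge1$, we can also make $h_\omega$ Lipschitz with constant $c_0/4$. The label-weighted rule then satisfies

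$$1\ \ge\ q\ \ge\ q_0:=\frac{c_0}{4}\,\mathbf 1\{|b_1-a_1|\ge\|b-a\|/2\}$$

for $a\neq b$ and every $\omega$. The uniform rule satisfies the same bounds.

*A common pool of neurons.* Run the rejection sampler of Lemma 6 with the same inputs, proposals, offsets and uniform acceptance variables for all $\omega$. The average of $q_0$ over all pairs of data points has a positive constant mean and variance $O(1/n)$. By the inequalities of Chebyshev and Markov, there is a constant $A$ such that, with probability at least $0.9$, all these samplers stop within $Am$ proposals.

The neurons of the first $Am$ proposals form a pool that does not depend on $\omega$. Each proposed pair has law $\mu\otimes\mu$.

*Dimension of the pool.* Suppose first that $B\le m^{1/d}$, and put $\sigma=(m/B^d)^{1/(2d)}\ge1$. A neuron has $\|w\|>\sigma$ only if $\|a-b\|<\lambda/\sigma$, which has probability at most $C\sigma^{-d}$. With probability at least $0.9$, the pool therefore contains at most $Cm\sigma^{-d}$ such steep neurons.

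Divide $[-1,1]^d$ into $O(\sigma^d)$ cubes of diameter at most $1/(2\sigma)$. The function $\tanh$ is holomorphic and bounded on $\{|\Im z|\le1\}$. So every remaining neuron is within $e^{-2B}$ of a polynomial of degree $O(B)$ on each cube.

Let $V$ be spanned by all piecewise polynomials of this degree and by the steep neurons. Then $V$ contains $1$ and $x_1$, and

$$\dim V\le C(\sigma B)^d+Cm\sigma^{-d}\le C_4N.$$

If $B>m^{1/d}$, let $V$ instead be spanned by the whole pool together with $1$ and $x_1$. The same bound $\dim V\le C_4N$ holds.

In both cases, with probability at least $0.8$, every member of $\mathcal N_B$ is within $e^{-B}$ of $V$ in the uniform norm, simultaneously for all $\omega$.

*A hard target.* Put $M=\lceil40C_4N\rceil$, and draw $\omega$ uniformly and independently of the pool. Let $\Pi$ be the orthogonal projection onto $V$ in $L^2(K)$ with Lebesgue measure. The bumps are orthogonal and have equal norms, so

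$$\mathsf E_\omega\|\Pi h_\omega\|^2=\sum_i\|\Pi h_i\|^2\le\dim(V)\,\|h_1\|^2\le\frac{\|h_\omega\|^2}{40}.$$

With probability at least $0.9$ over $\omega$, we thus have $\|\Pi h_\omega\|\le\|h_\omega\|/2$. Since $x_1\in V$, the distance from $f_\omega$ to $V$ is then at least $\|h_\omega\|/2\ge cN^{-s/d}$.

For $C_1>s/d$, the term $e^{-B}\le m^{-C_1}$ is negligible in comparison. The density of $\mu$ is bounded below, so the claimed inequality holds with joint probability at least $0.7$. By averaging, it holds with at least this probability for some fixed $\omega$. ∎

## 4 EXAMPLES

Two examples show why setting (I) cannot keep the standard offsets.

**Normalized inputs.** Let $X$ be uniform on the unit sphere of $\mathbb R^D$, with $D\ge2$. Every pair satisfies $\langle b-a,a+b\rangle=0$, so every midpoint neuron is an odd function. The target $x_1x_2$ is even and has mean zero. It is therefore orthogonal to $\mathcal N_\infty$, for every width and every pair weight. With random offsets, Theorem 1 approximates the same target within $C\exp(-cm^{1/(D-1)})$.

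**Binary inputs.** The ReLU version of SWIM uses the neurons $\max\{0,\langle b-a,x-a\rangle\}/\|b-a\|^2$. For $a,b,x\in\{0,1\}^D$, each product $(b_i-a_i)(x_i-a_i)$ is nonnegative. A network with one such hidden layer is thus affine on the Boolean cube, whatever pairs are chosen.

Tanh neurons with random offsets have no obstruction of this kind, on any compact support.

**Proposition 12 (Arbitrary distributions).** *Let $\mu$ have compact support $K$ with at least two points. Draw an infinite sequence of independent pairs from $\mu\otimes\mu$ conditioned on $a\ne b$, with random offsets. Almost surely, the resulting neurons span a dense subspace of $C(K)$.*

*Proof.* Almost surely the sampled parameters are dense in $\{(a,b,t)\in K^2\times[0,1]:a\ne b\}$. By continuity, a signed measure $g$ that annihilates all sampled neurons annihilates every neuron with parameters in this set.

Lemma 9 with $\eta=0$ gives $\int e^{\tau\langle b-a,x-a\rangle}dg(x)=0$ for all $a\ne b$ in $K$ and all $\tau\ge0$. Taking $\tau=0$ gives $g(1)=0$, which covers $b=a$. By Lemma 10, $g$ annihilates all polynomials, so $g=0$. The Hahn–Banach theorem finishes the proof. ∎

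## 5 CONCLUSIONS

Randomly drawn pairs of data points give tanh networks with the optimal approximation rate at every smoothness. With a random offset, the exponent depends only on the intrinsic dimension of an analytic support. Under polynomial bounds on the output coefficients, uniform pairs in a ball attain half of the optimal exponent, and rank-based pairs attain all of it.

Several questions remain. Our intrinsic rate uses analyticity of the support and permits large coefficients, and we do not know whether both requirements can be removed. For the noiseless label-weighted rule, we have matching bounds when $B\ge m^{1/d}$, but only a lower bound when the coefficients are polynomially bounded. Finally, our upper bounds rely on analyticity of the activation, so rates for pair-sampled ReLU networks need a different argument.
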